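# A Wishart Law for the MCD Estimator of Shape at Gaussian Samples, and the Dimension at Which It Fails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on shape based on the minimum covariance determinant (MCD) is calibrated either by fixed-dimension asymptotics or by a Wishart approximation whose support is mainly numerical. We determine, in total variation, the distribution of the exact raw MCD estimator of shape computed from $n$ Gaussian observations with fixed coverage. The dimension $k$ grows faster than every power of $\log n$ and satisfies $k/\sqrt n\to\kappa<\infty$. If $\kappa=0$, the estimator is asymptotically indistinguishable from the shape of a Wishart matrix with explicit degrees of freedom. Every classical Gaussian procedure for shape then carries over to the MCD, with the same level and power at a reduced sample size. If $\kappa>0$, the total variation distance has an explicit positive limit, and no other choice of degrees of freedom makes it vanish. A cubic correction of the Wishart density is valid for all finite $\kappa$. In the same regime, the Gaussian-calibrated MCD test of sphericity with the determinant normalization keeps its level if and only if $\kappa=0$, while the trace-normalized test keeps it for every finite $\kappa$.

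*Keywords:* high-dimensional asymptotics; MCD estimators; shape parameters; tests of sphericity; total variation; Wishart distribution

## 1. Introduction

Given $k$-variate observations $x_1,\dots,x_n$ and a coverage $\gamma\in(0,1)$, the MCD of Rousseeuw (1985) selects the $h=\lceil n\gamma\rceil$ observations whose covariance matrix has the smallest determinant. That matrix, $\hat\Sigma_\gamma$, is a standard robust substitute for the empirical covariance matrix. Principal components, canonical correlations and sphericity statistics use it only through its *shape*, that is, up to a positive factor.

For fixed $k$, the large-sample theory is due to Butler et al. (1993), Croux & Haesbroeck (1999) and Cator & Lopuhaä (2010, 2012). Paindaveine & Van Bever (2014) derived from it estimators and tests for shape. They found that a single scalar $c_{k,\gamma}$ separates the limit law of the MCD shape from that of the Gaussian sample shape. To first order, an MCD based on $n$ observations is thus worth a covariance matrix based on $nc_{k,\gamma}$ Gaussian observations.

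Practice goes further. Hardin & Rocke (2005) treat $\hat\Sigma_\gamma$ as a multiple of a Wishart matrix with fitted degrees of freedom, and outlier detection rules such as that of Cerioli (2010) build on this. For shape and fixed $k$, a first-order Wishart approximation says no more than the central limit theorem. It says more when $k$ grows, because Wishart matrices cease to be approximately Gaussian at $k\asymp n^{1/3}$; see Jiang & Li (2015), Bubeck et al. (2016) and Rácz & Richey (2019). Growing dimensions have been studied for M-estimators of scatter, which solve smooth equations, by Dümbgen (1998), Couillet et al. (2015) and Zhang et al. (2016). Those results are approximations in matrix norm, and their methods do not apply to a minimum over $\binom nh$ subsets. We know of no published justification of a Wishart law for the MCD in growing dimension.

We therefore ask whether the effective sample size $nc_{k,\gamma}$ describes the *whole distribution* of the MCD shape, and up to which dimension. We answer this for Gaussian samples, when $k$ grows faster than every power of $\log n$ and $k=O(\sqrt n)$. In this range, the Wishart law holds in total variation exactly when $k=o(\sqrt n)$. For $k\asymp\sqrt n$, we identify the missing term of the density and compute the limiting distance. We also obtain the limiting level of the sphericity test of Paindaveine & Van Bever (2014) under Gaussian calibration. It depends on how shape is normalized, a choice that has no first-order effect for fixed $k$.

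Section 2 fixes notation and assumptions. Section 3 states the results on the estimator, and Section 4 those on tests. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Shape, MCD and Wishart matrices

A *scale functional* is a positive continuous function $S$ on positive definite matrices with $S(a\Sig)=aS(\Sigma)$ for $a>0$ and $S(I)=1$. The $S$-shape of $\Sigma$ is $\Sigma/S(\Sigma)$, and its MCD estimator is $\hat V_{S,\gamma}=\hat\Sigma_\gamma/S(\hat\Sigma_\gamma)$. We always mean the exact minimizer, without reweighting.

**Assumption (A).** The observations are i.i.d. $\mathcal N_k(\theta,\Sigma)$ with $\Sigma$ positive definite, and $\gamma\in(0,1)$ is fixed.

**Assumption (B).** As $n\to\infty$, $\log k/\log\log n\to\infty$ and $k/\sqrt n\to\kappa\in[0,\infty)$.

Let $q$ be the $\gamma$-quantile of $\chi^2_k$, and put
$$c_j=\mathbb P(\chi^2_{k+j}\le q),\qquad m=\lceil nc_4\rceil,\qquad \lambda=\frac n6\,(2\gamma+c_4-3c_2).$$
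At the Gaussian distribution, $c_{k,\gamma}=c_4$. Write $\varphi$, $\Phi$ and $z_\gamma$ for the standard normal density, distribution function and $\gamma$-quantile. Since $c_j-c_{j+2}$ is twice the $\chi^2_{k+j+2}$ density at $q$,
$$\gamma-c_2\sim\frac{2\varphi(z_\gamma)}{\sqrt{2k}},\qquad \gamma-c_4\sim\frac{4\varphi(z_\gamma)}{\sqrt{2k}},\qquad \lambda\sim\frac{n\varphi(z_\gamma)}{3\sqrt{2k}}.\tag{1}$$

Let $\mathcal W_S(\nu,\Sigma)$ be the law of the $S$-shape of a Wishart matrix with $\nu\ge k$ degrees of freedom and parameter $\Sigma$. For $\Sigma=I$ and $S(\Sigma)=\operatorname{tr}\Sigma/k$, its density on the positive definite matrices of trace $k$ is
$$p_\nu(V)\propto(\det V)^{(\nu-k-1)/2}.$$
We denote the operator norm by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the total variation distance by $d_{\rm TV}\in[0,1]$.

## 3. Distribution of the MCD estimator of shape

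**Theorem 3.1.** *Let Assumptions (A) and (B) hold, and put $d_\gamma=\varphi(z_\gamma)/\sqrt{3\gamma^3}$. Then, uniformly in $\theta$, $\Sigma$ and $S$,*

*(i)* $\;d_{\rm TV}\big(\mathcal L(\hat V_{S,\gamma}),\mathcal W_S(m,\Sigma)\big)\to2\Phi(\kappa d_\gamma/2)-1$;

*(ii) if $\kappa>0$, then* $\liminf_n\inf_{\nu\ge k}d_{\rm TV}\big(\mathcal L(\hat V_{S,\gamma}),\mathcal W_S(\nu,\Sigma)\big)>0$.

The limit in (i) is zero exactly when $\kappa=0$. At $\kappa=1$, it is about $0.26$ for $\gamma=0.5$ and $0.11$ for $\gamma=0.75$. The theorem follows from an approximation of the density that remains valid at the threshold.

**Theorem 3.2.** *Let Assumptions (A) and (B) hold, with $\Sigma=I$ and $S(\Sigma)=\operatorname{tr}\Sigma/k$. On the symmetric matrices of trace $k$, define the density*
$$p_*(V)\propto(\det V)^{(m-k-1)/2}\exp\{-\lambda\operatorname{tr}(V-I)^3\}\,\mathbb I[\|V-I\|\le1/2].$$
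*Then, for some constant $C$ and all large $n$,*
$$d_{\rm TV}\big(\mathcal L(\hat V_{S,\gamma}),p_*\big)\le(\log n)^C\,k^{-1/12}.$$

Selecting the subset thus has two effects. It lowers the degrees of freedom from $h-1$ to $m$, and it reduces the skewness of the spectrum. The second effect becomes detectable at $k\asymp\sqrt n$.

**Corollary 3.1.** *Let Assumptions (A) and (B) hold with $\kappa=0$.*

*(i) Let $\hat V_S^{(m+1)}$ be the shape of the empirical covariance matrix of $m+1$ observations from the same distribution. Then*
$$\mathbb E\,\phi(\hat V_{S,\gamma})-\mathbb E\,\phi(\hat V_S^{(m+1)})\to0,$$
*uniformly in $\theta$, $\Sigma$ and measurable $\phi$ with values in $[0,1]$.*

*(ii) Let moreover $k^3/n\to\infty$, $\Sigma=I$ and $S(\Sigma)=\operatorname{tr}\Sigma/k$. Then the law of $\hat V_{S,\gamma}-I$ is at distance at least $1/2-o(1)$ from every centred Gaussian law.*

Part (i) covers every test and confidence zone that depends on the empirical covariance matrix through its shape. This includes procedures based on extreme eigenvalues, eigenvectors or canonical correlations, and it applies under null hypotheses and alternatives alike. By Part (ii), no normal approximation of the whole matrix can deliver this for $n^{1/3}\ll k\ll n^{1/2}$.

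The proof of Theorem 3.2 does not use a Bahadur representation. We differentiate the exact density of the shape and integrate by parts in the trimmed observations. This produces an explicit term, and a boundary term carried by samples in which two subsets nearly tie. Nearly tied subsets differ in at most about $k^{7/6}$ points, and the contributions of those points largely cancel. An isoperimetric inequality then turns the resulting gradient bound into a total variation bound.

## 4. MCD tests of sphericity

With the Gaussian value of $c_{k,\gamma}$, the sphericity statistic of Paindaveine & Van Bever (2014) is
$$Q_{S,\gamma}=\frac{nc_4}2\Big(\operatorname{tr}\hat V_{S,\gamma}^2-\frac1k(\operatorname{tr}\hat V_{S,\gamma})^2\Big).$$
Their test rejects when $Q_{S,\gamma}$ exceeds the $(1-\alpha)$-quantile of $\chi^2_K$, where $K=k(k+1)/2-1$. We consider the four scale functionals listed in their paper.

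**Theorem 4.1.** *Let Assumptions (A) and (B) hold, and let $\alpha\in(0,1/2)$.*

*(i) Under sphericity, $(Q_{S,\gamma}-K)/k$ is asymptotically normal with the following parameters.*

| $S(\Sigma)$ | mean | variance |
|---|---|---|
| $\operatorname{tr}\Sigma/k$ | $0$ | $1$ |
| $(\det\Sigma)^{1/k}$ | $\kappa^2/(2\gamma)$ | $1$ |
| $k/\operatorname{tr}\Sigma^{-1}$ | $\kappa^2/\gamma$ | $1$ |
| $\Sigma_{11}$ | $0$ | $1+2\kappa^2/\gamma$ |

*Hence the first test has asymptotic level $\alpha$ for every finite $\kappa$. Each of the other three has asymptotic level $\alpha$ if and only if $\kappa=0$.*

*(ii) Let $\Sigma\propto I+B$, with $\operatorname{tr}B=0$ and $n\|B\|_F^2/k\to\vartheta<\infty$. Then the power of the trace-based test tends to $1-\Phi(z_{1-\alpha}-\gamma\vartheta/2)$.*

The determinant normalization is canonical in fixed dimension (Paindaveine, 2008). Yet for $\gamma=0.5$ and $\kappa=1$, its nominal 5% test has a limiting level of about 26%. The test of John (1972) has the power in (ii) with $\gamma$ replaced by one, so the trace-based MCD test has asymptotic relative efficiency $\gamma$.

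## 5. Final comments

The proofs use the Gaussian assumption essentially. They do not cover dimensions bounded by a power of $\log n$, or dimensions of larger order than $\sqrt n$. In particular, we do not locate the point where the trace-based test fails. Reweighted estimators and algorithmic approximations of the MCD are not covered either. Theorem 4.1 remains true if $c_4$ is replaced by an estimator with relative error $o_{\mathbb P}(1/k)$. We have not checked this rate for the estimators of Paindaveine & Van Bever (2014).

## Appendix A.

This appendix contains the preliminary lemmas. Affine maps and changes of scale functional act bijectively on shapes. We therefore take $\theta=0$, $\Sigma=I$ and the trace normalization. Put
$$\ell=\log n,\qquad\kappa_n=k/\sqrt n,\qquad\varepsilon=\sqrt{k/n},\qquad\eta=k^{2/3}/\sqrt n .$$
Then $\varepsilon\le\eta\le\kappa_n=O(1)$ and $\eta=O(k^{-1/3})$.

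The positive constants $c,C$ may change from line to line. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le\ell^Cb$ for large $n$. By Assumption (B), $\ell^C=o(k^a)$ for all $C,a>0$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Such statements hold simultaneously for all indices and sets involved.

We use Bernstein's scalar and matrix inequalities, the usual norm bounds for Gaussian matrices (Vershynin, 2018), and the following facts.

**(F1)** (Bakry & Ledoux, 1996; Ledoux, 2001.) Let $\pi$ have density $e^{-U}$ on a convex subset of a Euclidean space, on the unit sphere of $\mathbb R^k$, or on $SO(k)$. Suppose that $\mathrm{Ric}+\nabla^2U\ge\rho>0$. Then $\pi(|f-\pi f|>t)\le2e^{-\rho t^2/2}$ for 1-Lipschitz $f$, and $\pi|f-\pi f|\le C\rho^{-1/2}\pi|\nabla f|$ for locally Lipschitz $f$. For the last two spaces, $\mathrm{Ric}\ge(k-2)/4$.

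**(F2)** (Pisier, 1986.) For a standard Gaussian vector, a locally Lipschitz $f$ and $p\ge2$, $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}$.

**(F3)** (Hanson–Wright; see Vershynin, 2018.) Let $\tilde x=(1,x')'$ with $x$ standard normal, and let $e$ be uniform on the unit sphere. Then $\tilde x'W\tilde x-\operatorname{tr}W$ and $k\,e'We-\operatorname{tr}W$ are centred, with sub-exponential norms at most $C\|W\|_F$.

For a set $G$ of $h$ indices, let $\Sigma_G$ be its covariance matrix, with divisor $h$. Put $A_G=h^{-1}\sum_{i\in G}\tilde x_i\tilde x_i'$, so that $\det A_G=\det\Sigma_G$. For disjoint sets $J,R$ of equal size $s$, put
$$D_{J,R}=\sum_{i\in J}\tilde x_i\tilde x_i'-\sum_{j\in R}\tilde x_j\tilde x_j'.$$

**Lemma A.1.** *The following hold w.o.p.*

*(i) $|x_i|^2-k\lesssim\sqrt k$, and $x_i'x_j\lesssim\sqrt k$ for $i\ne j$. Any interval of length $u$ contains at most $C(nu/\sqrt k+\ell^2)$ of the $|x_i|^2$.*

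*(ii) $cI\le A_G\le CI$ and $cI\le\Sigma_G\le CI$.*

*(iii) $\|\sum_{i\in J}\tilde x_i\tilde x_i'\|\lesssim k+|J|$.*

*(iv) $\|D_{J,R}\|_F\le k\sqrt{2s}+\tilde O(\sqrt{ks}+s)$.*

*Moreover, each fixed moment of $\max_G\|\Sigma_G^{-1}\|$ is bounded by a power of $n$.*

**Proof.** Part (i) follows from Bernstein's inequality and the bound $C/\sqrt k$ on the $\chi_k^2$ density.

The upper bounds in (ii) follow by comparison with the full sample. For a unit vector $v$, $\mathbb P(v'\Sigma_Gv\le u)\le(Cu)^{(h-1)/2}$. Take $u$ a small constant, and sum over the at most $2^n$ sets $G$ and a net of size $e^{O(k)}$. This gives $\Sigma_G\ge cI$. The subset means are bounded, so $A_G\ge cI$ as well.

For (iii), the matrix with columns $\tilde x_i$, $i\in J$, has an operator norm whose $L^p$ norm is at most $C(\sqrt k+\sqrt{|J|}+\sqrt p)$. Take $p=|J|\ell^2$ and sum over $J$.

For (iv), the function $f=\|D_{J,R}\|_F$ satisfies $\mathbb Ef^2=2s(k^2+3k)$. Its gradient is bounded by twice the operator norm of the matrix with columns $\tilde x_i$, $i\in J\cup R$. Apply (F2) with $p=s\ell^2$, and sum over the at most $n^{2s}$ pairs.

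Finally, each diagonal entry of $\Sigma_G^{-1}$ is distributed as $h/\chi^2_{h-k}$. It exceeds $u$ with probability at most $(C/u)^{(h-k)/2}$, and a union bound gives the moments. □

Let $\hat H$ be the MCD subset, which is almost surely unique. Denote its mean by $\mu$ and its covariance matrix by $\sigma V$, where $\operatorname{tr}V=k$. Put $E=V-I$.

**Lemma A.2.** *W.o.p., $|\mu|+\|E\|\lesssim\eta$, $\|E\|_F\lesssim\kappa_n$ and $\sigma-1\lesssim k^{-1/2}$. Also, w.o.p.,*
$$\begin{aligned}\sum_{i\notin\hat H}\Big(\frac{|x_i|^2}k-1\Big)&=n(\gamma-c_2)+\tilde O(nk^{-7/6}),\\ \sum_{i\notin\hat H}\Big(\frac{|x_i|^4}{k(k+2)}-1\Big)&=n(\gamma-c_4)+\tilde O(nk^{-7/6}).\end{aligned}\tag{A.1}$$

**Proof.** The bound on $\sigma$ follows from Lemma A.1(i)–(ii).

Let $H_0$ index the $h$ observations of smallest norm. Put $J=\hat H\setminus H_0$, $R=H_0\setminus\hat H$, $D=D_{J,R}$ and $|J|=s=n\zeta$. Given the norms, the directions are independent and uniform. The matrix Bernstein inequality therefore gives $\|A_{H_0}-\operatorname{diag}(1,\sigma_0I)\|\lesssim\varepsilon$ for some scalar $\sigma_0$. Since $A_{\hat H}=A_{H_0}+D/h$, Lemma A.1 yields
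$$|\mu|+\|E\|\lesssim\varepsilon+\zeta,\qquad\|E\|_F\lesssim\kappa_n+\zeta.\tag{A.2}$$

By optimality and concavity,
$$0\le\log\det(A_{\hat H}^{-1}A_{H_0})\le-\operatorname{tr}(A_{\hat H}^{-1}D)/h.$$
Up to an additive constant, $\sigma\tilde x'A_{\hat H}^{-1}\tilde x$ equals $|x|^2+x'(V^{-1}-I)x-2\mu'V^{-1}x$. Hence
$$0\le\operatorname{tr}D\le C(\|E\|_F+|\mu|)\|D\|_F\lesssim n(\kappa_n+\zeta)(\kappa_n\sqrt\zeta+\zeta).\tag{A.3}$$

Suppose that $s\ge\ell^3$. By Lemma A.1(i), half of the squared norms in $J$ exceed all those in $R$ by at least $cs\sqrt k/n$. Thus $\operatorname{tr}D\ge cn\sqrt k\,\zeta^2$, and (A.3) gives
$$\zeta\lesssim\kappa_n^{4/3}k^{-1/3}+\kappa_nk^{-1/2}\lesssim\eta.$$
The bound $\zeta\lesssim\eta$ is trivial if $s<\ell^3$. Now (A.2) gives the first claims, and (A.3) gives $\operatorname{tr}D\lesssim nk^{-1/6}$.

With $\xi_i=|x_i|^2-k$, the summands in (A.1) are $\xi_i/k$ and $(\xi_i^2+2k\xi_i-2k)/(k(k+2))$. Replacing $\hat H$ by $H_0$ changes either sum by $\tilde O((\operatorname{tr}D+s)/k)=\tilde O(nk^{-7/6})$. Replacing $H_0$ by $\{i:|x_i|^2\le q\}$ affects $\tilde O(\sqrt n)$ terms, each $\tilde O(k^{-1/2})$. The resulting i.i.d. sums have the stated means and fluctuate by $\tilde O(\sqrt{n/k})$, which is within the stated error. □

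From now on, fix $H=\{1,\dots,h\}$ and put $N=n-h$. The symbols $\mu,\sigma,V,E$ now refer to $H$. Let $\mathbb P_0$ be the i.i.d. law, and let
$$\mathbb P=\mathbb P_0(\,\cdot\mid\hat H=H),\qquad\text{where }\ \mathbb P_0(\hat H=H)=\tbinom nh^{-1}.$$
Symmetric functions of the sample have the same law under $\mathbb P$ and $\mathbb P_0$. Thus Lemmas A.1–A.2 hold under $\mathbb P$, and $V$ has under $\mathbb P$ the law of the MCD shape. Choose $C_0\geq1$ and put
$$\mathcal K=\{V:\|E\|\le\ell^{C_0}\eta,\ \|E\|_F\le\ell^{C_0}\kappa_n\},\qquad\mathcal I=\{|\mu|\le\ell^{C_0}\eta,\ |\sigma-1|\le\ell^{C_0}k^{-1/2}\},$$
with $C_0$ so large that $\mathcal A=\mathcal I\cap\{V\in\mathcal K\}$ holds w.o.p. under $\mathbb P$.

Put $y_i=(\sigma V)^{-1/2}(x_i-\mu)$, $\tilde y_i=(1,y_i')'$, $t_i=|\tilde y_i|^2$ and $t_*=\max_{j\in H}t_j$. Under $\mathbb P_0$, the variables $\mu$, $\sigma$, $V$, $(y_j)_{j\in H}$ and $(x_i)_{i\notin H}$ are independent. Moreover, $V$ has density $p_{h-1}$, and the law of $(y_j)_{j\in H}$ is invariant under a common rotation. We have $\tilde y_i=\Gamma\tilde x_i$ for a matrix $\Gamma=\Gamma(\mu,\sigma,V)$ that satisfies, on $\mathcal A$,
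$$\|\Gamma-I\|\lesssim k^{-1/3},\qquad\|\Gamma\Gamma'-\sigma^{-1}I\|_F\lesssim1.\tag{A.4}$$

A competitor of $H$ has the form $G=(H\setminus R)\cup J$, with $R\subset H$, $J\subset H^c$ and $|J|=|R|=s\ge1$. Put
$$B_J=\sum_{i\in J}\tilde y_i\tilde y_i',\qquad\Delta=(B_J-B_R)/h,\qquad F_G=\log\det(I+\Delta),\qquad g=\min_{G\ne H}F_G.$$
Since $B_H=hI$, we have $\{\hat H=H\}=\{g>0\}$. The inequality $F_G>0$ for a single exchange reads
$$t_i-t_j>\{t_it_j-(\tilde y_i'\tilde y_j)^2\}/h\ge0\qquad(i\notin H,\ j\in H).\tag{A.5}$$

The next lemma lets us treat trimmed observations as fresh ones. It adapts the deletion argument used for convex hulls by Efron (1965).

**Lemma A.3.** *Let $J\subset H^c$ have size $s$. If $\mathbb P_0(\mathcal B\mid x_i,\,i\notin J)\le\beta$ almost surely, then $\mathbb P(\mathcal B)\le\beta\binom ns/\binom Ns\le n^s\beta$.*

**Proof.** If $H$ is optimal, it remains so after $J$ is deleted. The latter event does not involve $(x_i)_{i\in J}$, and it has probability $\binom{n-s}h^{-1}$. Finally, $\binom nh/\binom{n-s}h=\binom ns/\binom Ns$. □

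**Lemma A.4.** *Let $\tau=n^{-3}$. W.o.p. under $\mathbb P$, every competitor with $F_G\le\tau$ satisfies $s\lesssim k^{7/6}$, and hence $\|\Delta\|\lesssim k^{7/6}/n$.*

**Proof.** By (A.4) and Lemma A.1(i), $t_i=k+\tilde O(k^{2/3})$ and $\tilde y_i'\tilde y_j\lesssim k^{2/3}$ for $i\neq j$. So (A.5) gives $t_i\ge t_*+\delta_n$ for all $i\notin H$, with a deterministic $\delta_n=(k^2-\ell^Ck^{5/3})/h$.

Fix the observations in $H$, on $\mathcal A$. Under $\mathbb P_0$, the characteristic function of $t_i$, $i\notin H$, has modulus at most $(1+u^2)^{-k/4}$ at $u$. Its density is therefore at most $C/\sqrt k$. By Lemma A.3, the $\mathbb P$-probability that $\mathcal A$ holds and $r$ of these $t_i$ fall in $[t_*+\delta_n,\,t_*+\delta_n+cr\sqrt k/n]$ is at most
$$\tbinom nr(Ccr/n)^r\le2^{-r},$$
for small $c$. Taking $r=\lceil s/2\rceil$, we obtain w.o.p., for all competitors with $s\ge\ell^2$,
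$$h^2\operatorname{tr}\Delta\ge sk^2+c\sqrt k\,s^2-\tilde O(sk^{5/3}).$$
On the other hand, (A.4) and Lemma A.1(iii)–(iv) give
$$\tfrac12h^2\|\Delta\|_F^2\le sk^2+\tilde O(sk^{5/3}+ks^{3/2}+s^2),\qquad h^2\|\Delta\|\,\|\Delta\|_F^2\lesssim sk+s^2 .$$
Since $I+\Delta\ge cI$ by Lemma A.1(ii),
$$F_G\ge\operatorname{tr}\Delta-\tfrac12\|\Delta\|_F^2-C\|\Delta\|\,\|\Delta\|_F^2.$$
The two terms $sk^2$ cancel. So $F_G\le\tau$ forces $\sqrt k\,s^2\lesssim sk^{5/3}+ks^{3/2}+s^2$, whence $s\lesssim k^{7/6}$. □

Retained observations cannot be deleted. We control them by rotating them instead.

**Lemma A.5.** *Let $L=L(V)$ be a $k\times k$ matrix with $\|L\|_F\le C$ and $\operatorname{tr}L\lesssim1$ on $\mathcal K$. W.o.p. under $\mathbb P$, for all $R\subset H$ with $|R|\le n/\sqrt k$,*
$$\sum_{j\in R}y_j'Ly_j\lesssim(k+|R|)\sqrt n\,k^{-3/4}.$$

**Proof.** Let $\mathcal G$ be the $\sigma$-field generated by $\mu,\sigma,V$ and the Gram matrix of $(y_j)_{j\in H}$. Put $\mathcal A'=\mathcal A\cap\{t_*\le2k\}$ and $\varpi=\mathbb P_0(t_n>t_*\mid x_1,\dots,x_h)$. Both are $\mathcal G$-measurable. We first show that
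$$\tbinom nh\,\mathbb E_0[\mathbb I_{\mathcal A'}\varpi^N]\le\exp\{\tilde O(n/\sqrt k)\}.\tag{A.6}$$

Given $\mathcal G$, each $y_j$, $j\in H$, is uniform on a sphere, and $x_n$ is standard normal. By (F3), on $\mathcal A'$, the bound $|x_i|^2-\sigma|y_i|^2\lesssim1$ holds with overwhelming conditional probability for $i\in H\cup\{n\}$. Let $U$ be the $\chi_k^2$ distribution function evaluated at $\max_{j\in H}|x_j|^2$. The $\chi^2_k$ density is at most $C/\sqrt k$. So, for a deterministic $\delta\lesssim k^{-1/2}$, we have $\varpi\le1-U+\delta$ with conditional probability at least $1/2$. Therefore
$$\mathbb E_0[\mathbb I_{\mathcal A'}\varpi^N]\le2\int_0^1hu^{h-1}(1+\delta-u)^N\,du\le2(1+\delta)^n\tbinom nh^{-1},$$
which proves (A.6).

Put $Y_R=\sum_{j\in R}y_jy_j'$. On $SO(k)$, the function $O\mapsto\operatorname{tr}(LOY_RO')$ has mean $\tilde O(\|Y_R\|)$ and Lipschitz constant at most $C\|Y_R\|$. Let $\mathcal B$ be the event that
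$$|\operatorname{tr}(LY_R)|>\ell^{C_1}\|Y_R\|\sqrt n\,k^{-3/4}$$
for some $R$ as in the statement. There are at most $\exp(2\ell n/\sqrt k)$ such sets. For large $C_1$, (F1) thus gives $\mathbb P_0(\mathcal B\mid\mathcal G)\le\exp(-c\ell^{2C_1}n/\sqrt k)$ on $\mathcal A'$.

By (A.5), $\mathbb P(\mathcal A'\cap\mathcal B)\le\binom nh\mathbb E_0[\mathbb I_{\mathcal A'\cap\mathcal B}\varpi^N]$. By (A.6), this is smaller than any power of $n$ if $C_1$ is large enough. Finally, $\mathcal A'$ holds and $\|Y_R\|\lesssim k+|R|$ w.o.p. under $\mathbb P$. □

## Appendix B.

We now prove the results of Sections 3 and 4. Smooth the indicator of $\{g>0\}$ into $\chi=\min(1,g_+/\tau)$, and define
$$f(V)=\tbinom nh\,\mathbb E_0[\mathbb I_{\mathcal I}\,\chi\mid V].$$
If $p$ denotes the density of the MCD shape, then $fp_{h-1}\le p$.

The function $\chi$ depends only on the $y_i$. Write $\nabla_i$ for the gradient in $y_i$, $i\notin H$, and $\nabla_i^\perp$ for its component orthogonal to $y_i$. Almost everywhere,
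$$\nabla_i\chi=\tau^{-1}\,\mathbb I[0<g<\tau]\,\nabla_iF_G,$$
where $G$ attains the minimum $g$. Here $\nabla_iF_G=0$ for $i\notin J$. For $i\in J$, $\nabla_iF_G$ consists of the last $k$ coordinates of $2h^{-1}(I+\Delta)^{-1}\tilde y_i$.

Let $M=M(V)$ be a measurable, symmetric, traceless matrix with $\|M\|_F=1$. All bounds below are uniform in this choice. Put $L=V^{-1/2}\partial_M(V^{1/2})$, so that $L+L'=V^{-1/2}MV^{-1/2}$. This $L$ satisfies the assumptions of Lemma A.5. For a trimmed observation $x$, with standardized value $y$ and $u=y/|y|$, define
$$\dot y=-Ly+(u'Lu)\,y,\qquad\psi(x)=(u'Lu)\{k-x'(x-\mu)\}.$$
Note that $\dot y\perp y$.

Let $\phi_V$ be the $\mathbb P_0$-density of $y$ given $(\mu,\sigma,V)$. Direct differentiation gives
$$\partial_M\phi_V=\psi\phi_V-\operatorname{div}(\phi_V\dot y).$$
In the variables $y_i$, the function $f$ depends on $V$ only through these Gaussian densities, so it is smooth. Integrating by parts,
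$$\int_{\mathcal K}(\partial_Mf)\,p_{h-1}=\mathbb E\Big[\mathbb I_{\mathcal A}\,\chi\sum_{i\notin H}\psi(x_i)\Big]+\mathbb E\Big[\mathbb I_{\mathcal A}\sum_{i\notin H}\dot y_i'\nabla_i\chi\Big].\tag{B.1}$$
The expectations are under $\mathbb P$, because $\chi$ and its gradient vanish almost everywhere off $\{g>0\}$.

On $\mathcal A$, all integrands below are bounded by fixed polynomials in $n$, $\max_i|x_i|$ and $\max_G\|\Sigma_G^{-1}\|$. By Lemma A.1 and the Cauchy–Schwarz inequality, we may therefore discard complements of events that hold w.o.p.

**Lemma B.1.** *We have $\mathbb E[\mathbb I_{\mathcal A}\chi]=1-\tilde O(1/n)$, and*
$$\mathbb E\Big[\mathbb I_{\mathcal A}\sum_{i\notin H}|\nabla_i^\perp\chi|\Big]\lesssim k^{7/6},\qquad\mathbb E\Big[\mathbb I_{\mathcal A}\sum_{i\notin H}\dot y_i'\nabla_i\chi\Big]\lesssim\sqrt n\,k^{-1/12}.$$

**Proof.** Integration by parts along the radial field gives
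$$\mathbb E\Big[\mathbb I_{\mathcal A}\sum_{i\notin H}y_i'\nabla_i\chi\Big]=\mathbb E\Big[\mathbb I_{\mathcal A}\,\chi\sum_{i\notin H}\{x_i'(x_i-\mu)-k\}\Big]\lesssim n\sqrt k.$$
By Lemma A.4, w.o.p., $g<\tau$ implies $\sum_iy_i'\nabla_iF_G\ge sk/n$. Hence
$$\tau^{-1}\,\mathbb E\big[\mathbb I_{\mathcal A}\,\mathbb I[g<\tau]\,s\big]\lesssim n^2/\sqrt k.\tag{B.2}$$
This proves the first claim. The second follows from (B.2) and
$$\sum_i|\nabla_i^\perp F_G|\le Cs\sqrt k\,\|\Delta\|/n\lesssim sk^{5/3}/n^2 .$$

For the third claim, it suffices by (B.2) to show that, w.o.p., $F_G\le\tau$ implies
$$\sum_{i\in J}\dot y_i'\nabla_iF_G\lesssim s\,n^{-3/2}k^{5/12}.\tag{B.3}$$
Pad $L$ and $\dot y_i$ with zeros in the additional coordinate. By (F3), (A.4) and Lemma A.3, w.o.p.,
$$|Ly_i|\lesssim1,\qquad y_i'Ly_i\lesssim1\qquad(i\notin H).\tag{B.4}$$
For sets $J_1,J_2$, put $\Theta(J_1,J_2)=\sum_{i\in J_1}\tilde y_i'L'B_{J_2}\tilde y_i$. Use $(I+\Delta)^{-1}=I-\Delta+\Delta^2(I+\Delta)^{-1}$, the orthogonality $\dot y_i\perp y_i$, and (B.4). This gives
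$$\frac{h^2}2\sum_{i\in J}\dot y_i'\nabla_iF_G=\Theta(J,J)-\Theta(J,R)+\tilde O\big(ns\|\Delta\|+ns\sqrt k\,\|\Delta\|^2\big).$$
By Lemma A.4, the remainder is $\tilde O(sk^{7/6})$.

Let $J_1\subset H^c$ and $J_2$ be disjoint sets of size at most $s$. Condition on all observations outside $J_1$. Under $\mathbb P_0$, $\Theta(J_1,J_2)$ is then a sum of independent quadratic forms $\tilde x_i'W\tilde x_i$, where $W=\Gamma'L'B_{J_2}\Gamma$. By (A.4),
$$\|W\|_F\le C\|B_{J_2}\|,\qquad\operatorname{tr}W=\sigma^{-1}\sum_{j\in J_2}y_j'Ly_j+\tilde O(\|B_{J_2}\|).$$
By (F3) and Bernstein's inequality, this sum is within $Cs\ell^2\|B_{J_2}\|$ of its mean, except with conditional probability $2e^{-s\ell^2}$. That probability absorbs both the factor $n^s$ of Lemma A.3 and a union bound over $J_1$, $J_2$ and $s$. Thus, w.o.p. under $\mathbb P$,
$$\Theta(J_1,J_2)\lesssim s\Big(k+s+\Big|\sum_{j\in J_2}y_j'Ly_j\Big|\Big).\tag{B.5}$$

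Lemmas A.4 and A.5 now give $\Theta(J,R)\lesssim s(k^{7/6}+\sqrt n\,k^{5/12})$. For the other term, use the decoupling identity
$$\Theta(J,J)=\sum_{i\in J}t_i\,y_i'Ly_i+2^{2-s}\sum_{J_1\subset J}\Theta(J_1,J\setminus J_1).$$
By (B.4) and (B.5), this is $\tilde O(sk^{7/6})$. Since $k^{7/6}\le C\sqrt n\,k^{1/6}$, we obtain (B.3). □

**Lemma B.2.** *Put $\beta_M(V)=\frac n2(\gamma-c_4)\operatorname{tr}EM-\frac{3n}2(\gamma-c_2)\operatorname{tr}E^2M$. Then*
$$\mathbb E\Big[\mathbb I_{\mathcal A}\,\chi\Big\{\sum_{i\notin H}\psi(x_i)-\beta_M(V)\Big\}\Big]\lesssim\sqrt n\,k^{-1/6}.$$

**Proof.** Define
$$\psi_0(w)=\frac12\Big(\frac{w^2}{k(k+2)}-1\Big)\operatorname{tr}EM-\frac32\Big(\frac wk-1\Big)\operatorname{tr}E^2M .$$
By (A.1), $\sum_{i\notin H}\psi_0(|x_i|^2)=\beta_M(V)+\tilde O(\sqrt n\,k^{-1/6})$ w.o.p. It remains to treat $\bar\psi(x)=\psi(x)-\psi_0(|x|^2)$.

*Step 1: averaging over an ellipsoid.* Fix $(\mu,\sigma,V)$ on $\mathcal A$. Let $x$ be standard normal, and put $T=(x-\mu)'V^{-1}(x-\mu)$. Call $T$ *regular* if $|T-k|\le\ell^2\sqrt k$. We claim that, conditionally on a regular value of $T$,
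$$\bar\psi\lesssim k^{-1/2}\ \text{ w.o.p.},\qquad\mathbb E_0[\bar\psi\mid T]\lesssim n^{-1/2}k^{-1/6}.\tag{B.6}$$

Write $x=\mu+\sqrt w\,e$ with $|e|=1$, and put
$$\bar q=\operatorname{tr}V^{-1}/k,\qquad v=e'V^{-1}e/\bar q-1,\qquad b=e'V^{-1}MV^{-1}e,\qquad\omega=\sqrt w\,\mu'e .$$
Put also $w_0=T/\bar q$ and $\xi=w_0-k$. Then $\bar q=1+\tilde O(k/n)$ and $\xi\lesssim\sqrt k$. Moreover,
$$w=\frac{w_0}{1+v},\qquad2\psi=\frac{b\,(k-w-\omega)}{\bar q\,(1+v)}.$$
Given $T$, the density of $e$ with respect to the uniform law is proportional to $w^{k/2}\exp(-w/2-\omega)$. Its logarithm has Lipschitz constant $\tilde O(k\eta^2+\sqrt k\,\eta)=o(\sqrt k)$. By (F1), this density has a bounded second moment. Events that hold w.o.p. under the uniform law therefore also do so given $T$.

Under the uniform law, w.o.p., $v\lesssim n^{-1/2}$, $b\lesssim1/k$ and $\omega\lesssim\eta$. This proves the first part of (B.6).

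Let $\mathbb E_u$ denote uniform expectation. The functions $v,b,w$ are even in $e$, the function $\omega$ is odd, and $\mathbb E_uv=0$. Hence the density of $e$ equals $1+\xi v/2-\omega+\tilde O(\eta^2)$ w.o.p. Also $k-w=-\xi+w_0v+\tilde O(\eta^2)$. On multiplying out, the terms linear in $\omega$ integrate to zero, and we get
$$2\,\mathbb E_0[\psi\mid T]=-\xi\,\mathbb E_ub+(w_0-\xi^2/2)\,\mathbb E_u[bv]+\tilde O\big(k^{-1/2}(\eta^2+n^{-1/2})\big).$$
The second and fourth moments of the uniform law give
$$\mathbb E_ub=\frac{-2\operatorname{tr}EM+3\operatorname{tr}E^2M+\tilde O(\eta^2\kappa_n)}k,\qquad\mathbb E_u[bv]=\frac{-2\operatorname{tr}EM+\tilde O(\eta\kappa_n)}{k(k+2)}.$$
Substituting,
$$\mathbb E_0[\psi\mid T]=\psi_0(w_0)+\frac{\xi\operatorname{tr}EM}{k(k+2)}+\tilde O(n^{-1/2}k^{-1/6}),$$
and the middle term is $\tilde O(n^{-1/2}k^{-1/2})$.

Finally, $|x|^2-w_0=-w_0v+2\omega+\tilde O(\eta^2)$ w.o.p. This quantity is $\tilde O(1)$, and its conditional mean is $\tilde O(\eta)$. Therefore
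$$\mathbb E_0[\psi_0(|x|^2)\mid T]-\psi_0(w_0)\lesssim\kappa_n(\eta/k+k^{-3/2})\lesssim n^{-1/2}k^{-1/3}.$$
This proves (B.6).

*Step 2: the effect of selection.* Redefine $\bar\psi$ as zero when $T$ is not regular or the first bound in (B.6) fails. By Lemma A.3, this changes no $\bar\psi(x_i)$, w.o.p. under $\mathbb P$. The second bound in (B.6) is preserved.

Fix $i\notin H$. Under $\mathbb P_0$, condition on everything except $u_i=y_i/|y_i|$. The conditional law $\pi$ of $u_i$ has potential $\frac T2u'Eu+\sqrt T\,\mu'V^{1/2}u$. For regular $T$, the Hessian of this potential on the sphere is $\tilde O(k\eta)=o(k)$. Since $|y_i|\le C\sqrt k$, (F1) gives $\pi|\chi-\pi\chi|\le C\pi|\nabla_i^\perp\chi|$. Hence
$$|\pi(\chi\bar\psi)|\le|\pi\bar\psi|\,\pi\chi+C\|\bar\psi\|_\infty\,\pi|\nabla_i^\perp\chi|.$$
Multiply by $\binom nh\mathbb I_{\mathcal A}$, integrate, and sum over $i$. By (B.6) and Lemma B.1, the total is $\tilde O(\sqrt n\,k^{-1/6}+k^{2/3})$. This suffices, because $k^{2/3}\le C\sqrt n\,k^{-1/3}$. □

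**Proof of Theorem 3.2.** By (1), $\lambda=o(n)$, so the Hessian of $-\log p_*$ is at least $cn$ on its convex support. By orthogonal invariance, $E$ has mean zero under $p_*$. Apply (F1) to $v'Ev$, for $v$ in a net of the unit sphere. For a large constant $C_2$, this shows that
$$\mathcal K'=\{V:\|E\|\le C_2\varepsilon\}\subset\mathcal K$$
has $p_*$-probability at least $1-2e^{-k}$. We may thus replace $p_*$ by its normalized restriction $p_{\mathcal K}$ to the convex set $\mathcal K$.

On $\mathcal K$, expand $V^{-1}=I-E+E^2-E^3V^{-1}$ and use $h-1-m=n(\gamma-c_4)+O(1)$. By the definition of $\lambda$,
$$\partial_M\log\frac{p_{h-1}}{p_{\mathcal K}}=\frac{h-1-m}2\operatorname{tr}V^{-1}M+3\lambda\operatorname{tr}E^2M=-\beta_M(V)+\tilde O(\kappa_n+nk^{-1/2}\eta^2\kappa_n).$$
The remainder is $\tilde O(\sqrt n\,k^{-1/6})$.

Put $r=fp_{h-1}/p_{\mathcal K}$, and let $M(V)$ be the direction of $\nabla r(V)$ among traceless symmetric matrices. Then (B.1) and Lemmas B.1–B.2 give
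$$\int\|\nabla r\|_F\,p_{\mathcal K}=\int_{\mathcal K}\Big(\partial_Mf+f\,\partial_M\log\frac{p_{h-1}}{p_{\mathcal K}}\Big)p_{h-1}\lesssim\sqrt n\,k^{-1/12}.$$
By (F1) with $\rho=cn$,
$$\int|r-\bar r|\,p_{\mathcal K}\lesssim k^{-1/12},\qquad\text{where }\ \bar r=\int rp_{\mathcal K}=\mathbb E[\mathbb I_{\mathcal A}\chi]=1-\tilde O(1/n).$$
Since $rp_{\mathcal K}\le p$, we also have $\int|p-rp_{\mathcal K}|=1-\bar r$. The triangle inequality completes the proof. □

**Proof of Theorem 3.1.** Let $W$ be a standard Wishart matrix with $m$ degrees of freedom, and put $Z=(W-mI)/\sqrt{mk}$. We use the following case of the central limit theorem of Chen & Pan (2015). If $k\to\infty$ and $k/m\to0$, then $\operatorname{tr}Z$, $\operatorname{tr}Z^2$ and $\operatorname{tr}(Z^3-3Z)$, after deterministic centring, converge jointly to independent centred normal variables with variances $2$, $4$ and $6$.

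The three variances are bounded by (F2), so we may centre at the means. These are $0$, $k+1$ and a number $a_n\sim k^{3/2}/\sqrt m$. With $\bar z=\operatorname{tr}Z/k=O_{\mathbb P}(1/k)$, the shape $I+E$ of $W$ satisfies
$$E=\sqrt{k/m}\,(Z-\bar zI)\big/\big(1+\bar z\sqrt{k/m}\big).$$
It follows that, under $p_m$,
$$(T_2,T_3):=\Big(\frac{\frac m2\operatorname{tr}E^2-K}k,\ \Big(\frac mk\Big)^{3/2}\operatorname{tr}E^3-a_n\Big)\ \to\ \mathcal N(0,1)\otimes\mathcal N(0,6).\tag{B.7}$$
By (1), $\Lambda=-\lambda(k/m)^{3/2}T_3$ then converges to $\mathcal N(0,\kappa^2d_\gamma^2)$.

For large $C_2$, the set $\mathcal K'$ has probability tending to one under both $p_m$ and $p_*$. On $\mathcal K'$, the ratio $p_*/p_m$ is proportional to $e^\Lambda$, and
$$\|\nabla\Lambda\|_F\le3\lambda\|E^2\|_F\le Ck\le C\sqrt n.$$
Apply (F1) to $p_m$ conditioned on $\mathcal K'$. It shows that $e^\Lambda\mathbb I_{\mathcal K'}$ is uniformly integrable. Together with Theorem 3.2, this yields
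$$\int\big|p/p_m-\mathbb I_{\mathcal K'}\exp(\Lambda-\kappa^2d_\gamma^2/2)\big|\,p_m\to0.\tag{B.8}$$
So $d_{\rm TV}(p,p_m)$ tends to the distance between $\mathcal N(0,1)$ and $\mathcal N(\kappa d_\gamma,1)$. This is (i).

For (ii), the gradient of $\log\det V+\frac12\operatorname{tr}E^2$ among traceless matrices is $O(\varepsilon^2\sqrt k)$ on $\mathcal K'$. By (F1), this function fluctuates by $O_{\mathbb P}(\varepsilon^3)$ under $p_m$. Hence $T_2'=-(m/k)\log\det V-b_n$ equals $T_2+o_{\mathbb P}(1)$, for suitable constants $b_n$.

Every ratio $p_\nu/p_m$ is a monotone function of $T_2'$. Suppose that $d_{\rm TV}(p,p_{\nu_n})\to0$ along a subsequence. By Helly's selection theorem, (B.7) and (B.8), the limit of $e^\Lambda$ would be a function of the limit of $T_2$. These two limits are independent, and the first is non-degenerate when $\kappa>0$. This is a contradiction. □

**Proof of Corollary 3.1.** Part (i) is Theorem 3.1(i) with $\kappa=0$. In Part (ii), $a_n\to\infty$. So (B.7) and Part (i) show that $\operatorname{tr}E^3>0$ with probability tending to one. A centred Gaussian law is symmetric, and gives this event probability at most $1/2$. □

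**Proof of Theorem 4.1.** (i) Let $V=I+E$ be the trace-normalized MCD shape. By (B.8) and the independence in (B.7), $T_2$ is asymptotically standard normal under $p$ as well. Moreover, $\|E\|=O_{\mathbb P}(\varepsilon)$, and $\operatorname{tr}E^2\to\kappa^2/\gamma$ in probability. We have
$$Q_{S,\gamma}=\tfrac12nc_4\operatorname{tr}E^2/S(V)^2.$$
For the four functionals, in the order of the table, $\frac k2\{S(V)^{-2}-1\}$ equals
$$0,\qquad\tfrac12\operatorname{tr}E^2+o_{\mathbb P}(1),\qquad\operatorname{tr}E^2+o_{\mathbb P}(1),\qquad-kE_{11}+o_{\mathbb P}(1).$$
In each case, $(Q_{S,\gamma}-K)/k$ is the sum of $T_2$, this quantity, and $o_{\mathbb P}(1)$.

Given the eigenvalues of $E$, its eigenvectors are Haar distributed. As $\|E\|\to0$, the conditional law of $kE_{11}$ tends to $\mathcal N(0,2\kappa^2/\gamma)$. This gives the table. The claims on levels follow because the critical value is $K+k\{z_{1-\alpha}+o(1)\}$.

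(ii) By equivariance, the MCD scatter matrix has the spectrum of a multiple of $(I+B)(I+E)$, with $E$ as in (i). We have $\operatorname{tr}\{(I+B)(I+E)\}=k+\operatorname{tr}BE$, and
$$\operatorname{tr}\{(I+B)(I+E)\}^2=k+\operatorname{tr}E^2+\operatorname{tr}B^2+4\operatorname{tr}BE+2\operatorname{tr}BE^2+2\operatorname{tr}B^2E+\operatorname{tr}(BE)^2.$$
Since $\|B\|_F=O(\varepsilon)$, the last two terms are $O_{\mathbb P}(\varepsilon^3)$. Given the eigenvalues of $E$, $\operatorname{tr}BE^j$ has mean zero and variance at most $\|B\|_F^2\|E^j\|_F^2/K$. It is therefore $o_{\mathbb P}(\varepsilon^2)$ for $j=1,2$. Consequently,
$$\frac{Q_{S,\gamma}-K}k=T_2+\frac m{2k}\operatorname{tr}B^2+o_{\mathbb P}(1)\to\mathcal N(\gamma\vartheta/2,\,1).\qquad\square$$
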